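\documentclass[a4paper,twocolumn]{article}
\usepackage[hmargin=2.1cm,vmargin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}

\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\oU}{\overline{\mathcal U}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Randomness cost of symmetric twirling:\\ bounds by counting words}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the bounds of Boche, Jan\ss en and Saeedinaeeni
on the randomness needed to reproduce the symmetric twirl of $n$ systems
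of dimension $d$ by a random permutation. The lower bound follows from
the pigeonhole principle and the comparison of one matrix entry. This
argument bounds each individual probability, and for fixed $d$ it raises
the asymptotic lower bound from $\log d$ to $2\log d$ bits per system.
The upper bound of $4\log d$ follows from one linear dependence.
\end{abstract}

\section{Introduction}\label{sec:intro}
Many protocols in quantum information theory are easier to analyse when
their input is permutation invariant, for instance those treated by the
post-selection technique \cite{ckr}. Invariance can be enforced without
knowing the input by shuffling the $n$ subsystems uniformly at random.
This operation is called symmetric twirling. Carried out literally, it
consumes $\log n!$ random bits.

Boche, Jan\ss en and Saeedinaeeni \cite{bjs} showed that, for subsystems
of a fixed dimension $d\ge2$, the true cost is linear in $n$. Their main
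result \cite[Theorems 3 and 5]{bjs} has two parts. Some distribution on
at most $d^{4n}+1$ permutations reproduces the twirl exactly, and every
distribution $\omega$ which does so has Shannon entropy
\begin{equation}\label{eq:bjs}
 H(\omega)\ge n\log d-2d\log(n+1).
\end{equation}

In Section \ref{sec:bounds} we prove both parts for all $n$ and $d$,
without appeal to other results. The main simplification is in the lower
bound. The proof of \eqref{eq:bjs} in \cite{bjs} uses the
almost-convexity of the von Neumann entropy, upper and lower estimates
for the size of a type class, and a lemma providing a type of large
entropy. We need none of these. Permuting the subsystems permutes the
matrix units, and a weight $\omega(\pi)$ cannot exceed a matrix entry to
which it contributes. Since no entropy of an output is taken, the input
need not be a state. Admitting off-diagonal matrix units is what doubles
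the rate. For the upper bound we have no new idea: we apply the
elimination step behind Carath\'eodory's theorem directly to the
channels, which removes the computation in coordinates.

We then treat the variants in \cite{bjs} for approximate twirling, for
twirling of channels, and for cardinalities. The last two need
restrictions which are missing there; see Remarks \ref{rem:channel} and
\ref{rem:card}. Section \ref{sec:comm} draws consequences for
communication.

\emph{Related work:}
The closest precedent for our lower bound is due to Martin and Sagan
\cite[Proposition 3]{ms}. They note that the size of a
$\lambda$-transitive set of permutations is a multiple of a multinomial
coefficient. Once the twirl is written in matrix units, this covers
equal weights. The principle is also that of Shannon's bound on the key
of a perfectly secret cipher \cite{shannon}, and a pigeonhole count of
types occurs inside \cite[Lemma 13]{bjs}. Our contribution is to observe
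that these elementary ideas suffice for arbitrary weights and yield more
than \eqref{eq:bjs}. Distributions which are uniform for a general group
action were studied by Alon and Lovett \cite{al}, and Roy and Scott
\cite{rs} used Carath\'eodory's theorem for weighted unitary designs.
Another route to lower bounds goes through the Choi state
\cite{gae,abw}. For a twirl, its rank is the dimension of the algebra
generated by the representation \cite{gl}, which must then be estimated.
We borrow the Choi state only for the variants.

\section{Bounds for symmetric designs}\label{sec:bounds}
Let $n,d\ge1$ and $\cH=\mathbb C^d$. Logarithms have base $2$. For
$\pi\in S_n$, let $U^\pi$ be the unitary on $\cH^{\otimes n}$ which
moves the $i$-th tensor factor to position $\pi(i)$, and put
$\cU_\pi(\eta)=U^\pi\eta\,{U^\pi}^\dagger$. For a probability
distribution $q$ on $S_n$ we write
\[
 \oU_q=\sum_{\pi\in S_n}q(\pi)\,\cU_\pi,\qquad
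 \oU=\frac1{n!}\sum_{\pi\in S_n}\cU_\pi .
\]

\begin{definition}[\cite{bjs}]
A symmetric weighted design is a pair $(X,\omega)$, where $\omega$ is a
probability distribution on $S_n$ with support $X$ and $\oU_\omega=\oU$.
\end{definition}

Call the $d^2$ matrix units $\ket i\!\bra j$ \emph{letters}, and their
tensor products $a=a_1\otimes\dots\otimes a_n$ \emph{words}. The
$d^{2n}$ words form a basis of $\cL(\cH^{\otimes n})$, and $\cU_\pi$
rearranges the letters of a word. Let the \emph{orbit} $O(a)$ be the set
of rearrangements of $a$. Each of them arises from equally many
permutations, so
\begin{equation}\label{eq:orbit}
 \oU(a)=\frac1{|O(a)|}\sum_{b\in O(a)}b .
\end{equation}
Orbits correspond to multisets of $n$ letters. The average size of an
orbit is therefore
\begin{equation}\label{eq:M}
 M:=\frac{d^{2n}}{\binom{n+d^2-1}{n}} .
\end{equation}

\begin{theorem}\label{thm:upper}
There is a symmetric weighted design with $|X|\le d^{4n}$, and hence
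with $H(\omega)\le4n\log d$.
\end{theorem}

\begin{proof}
The uniform distribution is a design, so there is a design with $|X|$
minimal. In the basis of words, each $\cU_\pi$ is a real
$d^{2n}\times d^{2n}$ matrix. If $|X|>d^{4n}$, there is thus a
nontrivial real relation $\sum_{\pi\in X}c(\pi)\,\cU_\pi=0$. Evaluating
it on the identity operator gives $\sum_\pi c(\pi)=0$. Scale $c$ so that
$\max_{\pi\in X}c(\pi)/\omega(\pi)=1$. Then $\omega-c$ is a design with
smaller support, a contradiction.
\end{proof}

\begin{theorem}\label{thm:lower}
Every symmetric weighted design satisfies $\omega(\pi)\le1/M$ for all
$\pi\in S_n$. Hence $H(\omega)\ge\log M$ and $|X|\ge M$.
\end{theorem}

\begin{proof}
Choose a word $a$ with $|O(a)|\ge M$. The coefficient of the word
$\cU_\pi(a)$ in
\[
 \oU_\omega(a)=\sum_{\sigma\in S_n}\omega(\sigma)\,\cU_\sigma(a)
\]
is at least $\omega(\pi)$. By \eqref{eq:orbit}, it equals
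$1/|O(a)|\le1/M$.
\end{proof}

To read off rates, note that
\[
 \frac{m^n}{\binom{n+m-1}{n}}=\frac{n!}{\prod_{k=0}^{n-1}(1+k/m)}
\]
is nondecreasing in $m$. Also $\binom{n+m-1}{n}\le(n+1)^{m-1}$, since a
multiset of size $n$ on $m$ letters is determined by $m-1$
multiplicities. Taking $m=d$ and $m=d^2$ gives
\begin{align}
 \log M&\ge n\log d-(d-1)\log(n+1),\label{eq:rate1}\\
 \log M&\ge 2n\log d-(d^2-1)\log(n+1).\label{eq:rate2}
\end{align}
The first estimate yields \eqref{eq:bjs} for all $n$ and $d$, and the
second doubles its leading term. This completes the proof of the main
result of \cite{bjs}.

We turn to the variants, beginning with approximate twirling. The error
is measured in the diamond norm $\|\cN\|_\diamond$, the supremum of
$\|(\cN\otimes\id)(\eta)\|_1$ over all reference systems and all $\eta$
with $\|\eta\|_1=1$.

\begin{theorem}\label{thm:approx}
Let $q$ be a probability distribution on $S_n$ and
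$\epsilon=\|\oU-\oU_q\|_\diamond$. Then
\begin{equation}\label{eq:set}
 q(A)\le\frac\epsilon2+\sqrt{\frac{|A|}{M}}
 \qquad\text{for all }A\subset S_n,
\end{equation}
and $H(q)\ge(1-\epsilon/2)\log M-3$.
\end{theorem}

\begin{proof}
The sum $\Phi=d^{-n}\sum_a a\otimes a$ over all words is a maximally
entangled pure state. Let $\Phi_\pi$, $\rho_q$ and $\rho$ be its images
under $\cU_\pi\otimes\id$, $\oU_q\otimes\id$ and $\oU\otimes\id$. Words
are orthonormal for the Hilbert--Schmidt product, so \eqref{eq:orbit}
gives
\[
 \tr\rho^2=d^{-2n}\sum_a\frac1{|O(a)|}=\frac1M .
\]
Let $P$ project onto the span of the supports of the pure states
$\Phi_\pi$, $\pi\in A$. Its rank is at most $|A|$. Since
$\|\rho-\rho_q\|_1\le\epsilon$, the Cauchy--Schwarz inequality shows
\[
 q(A)\le\tr P\rho_q\le\frac\epsilon2+\tr P\rho
 \le\frac\epsilon2+\sqrt{\frac{|A|}{M}} .
\]
The set $A_t=\{\pi:q(\pi)\ge2^{-t}\}$ has at most $2^t$ elements.
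Writing the expectation of $-\log q$ as the integral of its tail, we get
\begin{align*}
 H(q)&=\int_0^\infty\bigl(1-q(A_t)\bigr)\,dt\\
 &\ge\int_0^{\log M}
   \Bigl(1-\frac\epsilon2-\frac{2^{t/2}}{\sqrt M}\Bigr)dt\\
 &\ge\Bigl(1-\frac\epsilon2\Bigr)\log M-\frac2{\ln2},
\end{align*}
and $2/\ln2<3$.
\end{proof}

\begin{remark}
For $d\ge2$ we have $3\le(d+1)\log(n+1)$. So Theorem \ref{thm:approx}
and \eqref{eq:rate1} give \eqref{eq:bjs} for $q$, up to a loss of
$\frac\epsilon2\log N$ with $N=d^n$. The loss in \cite[Theorem 7]{bjs}
is $2\epsilon\log(N-1)+2H_2(\epsilon)$, where $\epsilon\le1$ and $H_2$
is the binary entropy. (We read the dimension in that error term as $N$,
since Fannes' inequality is applied there on $\cH^{\otimes n}$.) Our
loss is no larger if $N\ge3$. If $N\le2$, the bound of \cite{bjs} is
negative and there is nothing to prove.
\end{remark}

The proof of Theorem \ref{thm:lower} tests the design on one word only,
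which makes it easy to transfer to channels. Let $\cK$ be a second
finite-dimensional Hilbert space, and let $\cV_\pi$ permute the factors
of $\cL(\cK^{\otimes n})$.

\begin{theorem}\label{thm:channel}
Let $\dim\cK\ge2$, and let $\omega$ be a probability distribution on
$S_n$ such that
\[
 \sum_{\pi\in S_n}\Bigl(\omega(\pi)-\frac1{n!}\Bigr)\,
 \cV_\pi\circ\cN\circ\cU_\pi^{-1}=0
\]
for every channel $\cN:\cL(\cH^{\otimes n})\to\cL(\cK^{\otimes n})$.
Then the conclusions of Theorem \ref{thm:lower}, and hence
\eqref{eq:bjs}, hold with $d$ replaced by $\dim(\cK\otimes\cH)$.
\end{theorem}

\begin{proof}
Replacing $\cN$ by $\cV_\pi\circ\cN\circ\cU_\pi^{-1}$ applies
$\cV_\pi\otimes\cU_\pi$ to the Choi matrix $\sum_a\cN(a)\otimes a$. So
the design identity for $\cK\otimes\cH$ holds on the linear span of the
Choi matrices of channels. These are the positive semidefinite matrices
whose partial trace over $\cK^{\otimes n}$ is the identity.

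Choose a word $w$ for $\cK\otimes\cH$ with an orbit of at least average
size. Renaming the letters preserves orbit sizes, so we may take its
first letter to be $\ket1\!\bra2\otimes\ket1\!\bra1$. Then $w$ has
operator norm one, and its partial trace over $\cK^{\otimes n}$
vanishes. Therefore
\[
 (\dim\cK)^{-n}\Bigl(I+\tfrac12\bigl(zw+\bar zw^\dagger\bigr)\Bigr),
 \quad z\in\{0,1,i\},
\]
are Choi matrices of channels. Their span contains $w$, and the proof of
Theorem \ref{thm:lower} applies with $a=w$.
\end{proof}

\begin{remark}\label{rem:channel}
The hypothesis $\dim\cK\ge2$ is absent from \cite[Theorem 8]{bjs}, but
it cannot be dropped. If $\dim\cK=1$, the only channel is the trace, and
even a point mass $\omega$ satisfies the condition.
\end{remark}

\begin{remark}\label{rem:card}
The bound $|X|\ge d^n-\binom{n+d-1}{d-1}$ is stated in
\cite[Theorem 10]{bjs} without restriction on $n$ and $d$. In that
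generality it is false: for $n=2$ and $d=3$ it asks for three elements
of $S_2$. Our bound $|X|\ge M$ implies it whenever
$d^n\ge(n+1)^{d^2-1}$, and thus for each fixed $d$ and all large $n$.
\end{remark}

We close the section by showing that the exponent $2\log d$ is optimal
for approximate twirling. This complement is not used above. It is a
direct application of a sparsification theorem, and shortening twirls in
this spirit is a known idea; see for example \cite{lm}.

\begin{theorem}[Batson, Spielman, Srivastava \cite{bss}]\label{thm:bss}
Let $k\ge2$ be an integer, and let $B=\sum_iv_iv_i^T$ for finitely many
$v_i\in\mathbb R^r$. There are $s_i\ge0$, at most $k^2r$ of them
nonzero, such that
\[
 B\le\sum_is_iv_iv_i^T\le\kappa B,\qquad
 \kappa=\Bigl(\frac{k+1}{k-1}\Bigr)^2 .
\]
\end{theorem}

This is \cite[Theorem 3.1]{bss}, applied to the vectors $B^{-1/2}v_i$ in
the range of $B$.

\begin{proposition}\label{prop:sharp}
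For every integer $k\ge2$ there is a distribution $q$ on at most
$k^2d^{2n}$ permutations with $\|\oU-\oU_q\|_\diamond\le8/k$.
\end{proposition}

\begin{proof}
The state $\rho=\sum_\pi\Phi_\pi/n!$ is a sum of real positive
semidefinite matrices of rank one and order $d^{2n}$. Apply Theorem
\ref{thm:bss} to it. The resulting sum has trace in $[1,\kappa]$, so
normalizing it gives a distribution $q$ with the required support size
and $\rho_q\ge\rho/\kappa$. Hence $\oU_q-\oU/\kappa$ is completely
positive, and $\oU_q=\kappa^{-1}\oU+(1-\kappa^{-1})\cN$ for some channel
$\cN$. The error is at most $2(1-\kappa^{-1})=8k/(k+1)^2$.
\end{proof}

\section{Communication-theoretic implications}\label{sec:comm}
Suppose that two distant parties twirl $n$ copies of
$\cH_A\otimes\cH_B$ by applying the same random permutation to their
shares. Let $d=\dim(\cH_A\otimes\cH_B)$ be fixed. By Theorem
\ref{thm:lower} and \eqref{eq:rate2}, an exact protocol of this kind
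needs common randomness at an asymptotic rate of at least $2\log d$.
This is twice the rate on which the discussion in \cite[Section 3]{bjs}
is based.

Tolerating a fixed error does not lower the exponent of the number of
permutations. Taking for $A$ the support of $q$ in \eqref{eq:set} shows
that diamond-norm error at most $\epsilon$ requires at least
$(1-\epsilon/2)^2M$ permutations. Together with Proposition
\ref{prop:sharp}, this shows that for fixed $\epsilon\in(0,2)$ the least
possible number is $2^{2n\log d+O(\log n)}$.

Finally, Theorem \ref{thm:lower} bounds the min-entropy of an exact
design, which matters when the permutation is to be hidden. An adversary
who holds $\ell$ classical bits has an optimal guessing rule with at
most $2^\ell$ possible outputs. The probability of guessing the
permutation is thus at most $2^\ell/M$.

\section{Conclusion}
In the basis of words, a symmetric weighted design is a nonnegative
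solution of $d^{4n}$ linear equations with coefficients $0$ and $1$. The
upper bound counts these equations, and the lower bound inspects one of
them. For fixed $d$, the asymptotic randomness rate of exact twirling by
permutations therefore lies between $2\log d$ and $4\log d$. We have not
determined its value within this interval.

\end{document}
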